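# Computational Limits of Semi-Supervised Max-Margin Learning under LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much of the statistical power of semi-supervised support vector machines can be obtained in polynomial time. We study two clusters in $\mathbb R^d$ that a hyperplane separates with an inverse polynomial margin, and prove two worst-case lower bounds under the learning with errors (LWE) assumption. First, polynomially many unlabeled examples can be useless even when both clusters are strongly log-concave. With $n_l$ labels, up to a fixed polynomial in $d$, every polynomial-time learner has risk $\Omega(\min\{1,d/n_l\})$, which is the supervised rate. Exhaustive margin maximization needs one label. Second, suppose that the clusters are connected and that balls at the scale of the margin have probability at least $1/N$. Max-margin graph cuts then reach zero risk from $O(N\log N)$ unlabeled examples and one label per class. We show that this is nearly optimal. For every $\varepsilon>0$, when $N$ is a large enough power of $d$, no polynomial-time learner with $N^{1-\varepsilon}$ unlabeled examples and $o(d)$ labels has risk below $1/2-o(1)$.

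## 1 INTRODUCTION

Unlabeled data help a classifier when they reveal a gap between the classes. Semi-supervised support vector machines (S3VMs) search for this gap directly (Bennett & Demiriz, 1999), at the cost of a non-convex problem. Manifold regularization (Belkin et al., 2006) and max-margin graph cuts (Kveton et al., 2010) avoid the search by using a neighborhood graph. The latter method spreads the labels by the harmonic function solution (Zhu et al., 2003) and trains an SVM on the result. Kveton et al. motivate it by its convexity, and by a pair of separable planar clusters on which linear manifold regularization fails.

Convexity has a price. The graph connects a cluster once the unlabeled examples cover it, and this can take far more examples than are needed to locate a separating hyperplane. One might hope for an efficient method that keeps the label savings and avoids this cost. We prove that, under the LWE assumption and in the worst case, there is none. Our bounds apply to all polynomial-time learners, whatever form their predictors take.

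The paper has two main results. Theorem 1 constructs two strongly log-concave clusters, separated by a slab of inverse polynomial width, whose mixture is computationally indistinguishable from a standard Gaussian. On this problem, no efficient learner improves on the rate of supervised SVMs, given any polynomial amount of unlabeled data.

Theorem 2 determines the amount of unlabeled data at which efficient learning becomes possible. Let the clusters be connected, and let balls at the scale of the margin have probability at least $1/N$. For each $\varepsilon>0$, we obtain the following picture when $N$ is a large enough power of $d$. The exponent $K_0$ depends only on $\varepsilon$.

| Learner | Unlabeled examples | Labels | Risk on the problems of Theorem 2 |
|---|---|---|---|
| Exhaustive margin maximization | $\tilde O(d^{K_0+1})$ | one | any small constant |
| Any polynomial-time learner (under LWE) | $N^{1-\varepsilon}$ | $o(d)$ | at least $1/2-o(1)$ |
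| Max-margin graph cuts | $O(N\log N)$ | one per class | zero, with high probability |

The last row holds for every problem of this kind. Hence, among efficient learners that use $o(d)$ labels, max-margin graph cuts have the optimal worst-case exponent of $N$.

Section 2 defines the learning problems and the hardness assumption. Section 3 proves the two upper bounds, and Section 4 discusses existing work. The lower bounds are proved in Section 5.

We use the following notation. Examples $\mathbf x$ are drawn i.i.d. from $P$ and have labels $y(\mathbf x)\in\{-1,1\}$. The learner receives $n_l$ labeled and $n_u$ unlabeled examples. The distribution of class $y$ is $P_y$, and the risk $R_P(f)$ is the probability that $\operatorname{sgn}f(\mathbf x)\ne y(\mathbf x)$. We write $\Phi$ for the standard normal distribution function. A quantity is *negligible* if it is $d^{-\omega(1)}$.

## 2 CLUSTERS AND LEARNING WITH ERRORS

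We describe clusters by three properties.

- $P$ is **$\rho$-separated** if each class has probability at least $1/4$, and some unit vector $\mathbf w$ satisfies $y(\mathbf x)\langle\mathbf w,\mathbf x\rangle\ge\rho$ on the support of $P$.
- A $\rho$-separated $P$ is **$N$-covered** if each class has connected support, and every ball of radius $\rho/4$ centered in the support has probability at least $1/N$.
- $P$ is **$\Lambda$-cohesive** if, for both classes and every Lipschitz function $F$,
$$
\mathbb E_{\mathbf x,\mathbf x'\sim P_y}|F(\mathbf x)-F(\mathbf x')|\le\Lambda\,\mathbb E_{\mathbf x\sim P_y}|\nabla F|(\mathbf x),\tag{1}
$$
where $\mathbf x,\mathbf x'$ are independent and $|\nabla F|$ is the local Lipschitz constant.

Inequality (1) is a Cheeger inequality, and it limits the bottlenecks inside a class. A density $e^{-U}$ is *$\frac12$-strongly log-concave* if $U-\|\cdot\|^2/4$ is convex. Such a distribution is a $\sqrt2$-Lipschitz image of the standard Gaussian (Caffarelli, 2000), which satisfies (1) with $\Lambda=\sqrt{\pi/2}$ (Pisier, 1986). It therefore satisfies (1) with $\Lambda=\sqrt\pi$.

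A *polynomial-time learner* receives the training examples and a test point, and predicts the label of that point in time $\mathrm{poly}(d)$. It may be randomized and may know $\rho$, $N$ and $\Lambda$. Our hard distributions $P$ are random, and *expected risk* includes this randomness.

**Assumption 1 (LWE).** *Let $\alpha=k^{-c}$ for any constant $c>0$, and let $\mathbf s$ be uniform in $\{-1,1\}^k$. An LWE sample is a pair $(\mathbf a,b)$, where $\mathbf a$ is uniform in $[0,1)^k$ and*
$$
b=\langle\mathbf s,\mathbf a\rangle+e \bmod 1,\qquad e\sim\mathcal N(0,\alpha^2).
$$
*No circuit family of size $\mathrm{poly}(k)$ distinguishes, with non-negligible advantage, independent LWE samples with a common $\mathbf s$ from uniform samples on $[0,1)^{k+1}$.*

This is a continuous form of the assumption of Regev (2009). Diakonikolas et al. (2022, Section 2) derive it, with subexponential time bounds, from standard LWE with a polynomial modulus. They use the reductions of Micciancio (2018) and Gupte et al. (2022). As usual in this literature, real numbers are handled to polynomially many bits.

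## 3 TWO WAYS TO FIND THE GAP

This section gives the upper bounds against which our lower bounds are measured. Both proofs use standard arguments.

The first learner is a hard-margin S3VM with a balance constraint, in which the unlabeled term dominates. It is also known as maximum margin clustering (Xu et al., 2004). It considers the unit vectors $\mathbf a$ whose hyperplane has at least $1/5$ of the unlabeled examples on each side, and selects one that maximizes $\min_i|\langle\mathbf a,\mathbf x_i\rangle|$ over these examples. One labeled example then fixes the sign of $\mathbf a$.

**Proposition 1.** *Let $P$ be $\rho$-separated and $\Lambda$-cohesive, let $\eta\le1/10$, and put $\theta=\eta/(5\Lambda/\rho+4)$. With $n_u\ge c\,\theta^{-1}(d\ln(1/\theta)+\ln(1/\delta))$, for a universal constant $c$, this learner has expected risk at most $2\eta+\delta$.*

**Proof:** Slabs and halfspaces have VC dimension $O(d)$. So two statements hold with probability $1-\delta$ (Blumer et al., 1989). Every slab without unlabeled examples has probability at most $\theta$, and every halfspace has empirical probability within $1/20$ of its true probability. Then $\mathbf w$ is feasible. Hence the selected $\mathbf a$ satisfies $P(|\langle\mathbf a,\mathbf x\rangle|<\rho)\le\theta$, and both of its sides have probability at least $3/20$.

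Fix a class and let $\pi_\pm=P_y(\pm\langle\mathbf a,\mathbf x\rangle\ge\rho)$. Apply (1) to $2\langle\mathbf a,\mathbf x\rangle/\rho$ clipped to $[-1,1]$. This gives $4\pi_+\pi_-\le8\Lambda\theta/\rho$. Since $\pi_++\pi_-\ge1-4\theta\ge4/5$, the smaller of the two is at most $5\Lambda\theta/\rho$.

Thus $\operatorname{sgn}\langle\mathbf a,\mathbf x\rangle$ is constant on each class outside a set of $P_y$-probability $\eta$. The two constants differ because $\eta<3/20$. So one orientation has risk at most $\eta$, and the labeled example selects it with probability at least $1-\eta$. ∎

The second learner is the max-margin graph cut. We join examples at distance at most $3\rho/2$ by edges of unit weight, and let $L$ be the Laplacian of this graph. For any $\gamma_g\ge0$, the vector $\boldsymbol\ell^*$ minimizes $\boldsymbol\ell^{\mathsf T}(L+\gamma_gI)\boldsymbol\ell$ subject to $\ell_i=y_i$ on the labeled examples. With the confidence threshold set to zero, the learner returns
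$$
\arg\min_{\mathbf a}\ \sum_i\max\{1-\operatorname{sgn}(\ell_i^*)\langle\mathbf a,\mathbf x_i\rangle,0\}+\gamma\|\mathbf a\|^2,\qquad\gamma=\rho^2/5.\tag{2}
$$

**Proposition 2.** *Let $P$ be $\rho$-separated and $N$-covered, and let each class have a labeled example. If $n_u\ge N\ln(N/\delta)$, the solution to (2) has zero risk with probability at least $1-\delta$.*

**Proof:** Take a maximal subset of the support whose pairwise distances exceed $\rho/2$. The balls of radius $\rho/4$ around its points are disjoint, so there are at most $N$ of them. With probability at least $1-Ne^{-n_u/N}$, each contains an example. Every point of the support is then within $3\rho/4$ of an example from its own class.

The class supports are connected and at least $2\rho$ apart. So the graph has exactly one component per class, and $\operatorname{sgn}(\ell_i^*)=y_i$ for all $i$. The vector $\mathbf w/\rho$ has objective value $1/5$. Therefore, the solution satisfies $\|\mathbf a\|\le1/\rho$ and $y_i\langle\mathbf a,\mathbf x_i\rangle\ge4/5$ for all $i$. It follows that $y(\mathbf x)\langle\mathbf a,\mathbf x\rangle\ge4/5-3/4>0$ on the support. ∎

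The sample size in Proposition 1 does not involve $N$, but the search is non-convex. Proposition 2 is efficient and pays for $N$.

## 4 EXISTING WORK

Our results connect two lines of work, the theory of the cluster assumption and lower bounds from lattice problems. We review them in turn.

### 4.1 THE CLUSTER ASSUMPTION

The statistical value of clusters was analyzed by Rigollet (2007), Singh et al. (2008), and Balcan and Blum (2010). Propositions 1 and 2 follow this work. Urner et al. (2011) also analyze a learner that labels clusters and then fits a simple predictor. Ben-David et al. (2008) conjectured that unlabeled data save only a constant factor of labels when nothing ties the labels to the marginal distribution; see also Göpfert et al. (2019). Theorem 1 shows that efficient learners can face this limit even when the marginal determines the labels up to their sign.

Several computational obstacles are known. Maximizing the margin on unlabeled data is NP-hard (Karnin et al., 2012). This concerns one objective on arbitrary point sets and does not exclude other ways to predict. Azar and Nadler (2024) give low-degree lower bounds for sparse Gaussian classification. Dughmi and Pour (2026) prove an impossibility result for learners that access a hypothesis class through an oracle. We know of no earlier lower bound, for general polynomial-time learners, that applies to two separated log-concave clusters or that matches the sample size of graph methods.

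On the positive side, Cao and Vempala (2023) recover a slab removed from a Gaussian, or from a product of symmetric log-concave distributions, in polynomial time and without labels. Theorem 1 shows that a small smooth change of the density makes this task hard, although both pieces remain log-concave.

### 4.2 HARDNESS FROM LWE

Distributions that hide parallel "pancakes" in one direction were used for statistical query lower bounds by Diakonikolas et al. (2017). Bruna et al. (2021) and Gupte et al. (2022) based their hardness on lattice problems, and Tiegel (2023) applied them to agnostic learning. These distributions have many periodic gaps.

The closest construction to ours is that of Diakonikolas et al. (2022) for Massart noise. They apply rejection sampling to LWE samples and mix discrete Gaussians with different spacings. We borrow both ideas in Section 5.1. We use them to leave a single gap with log-concave sides. We also give the LWE secret a tiny weight in the normal vector, which allows us to simulate noiseless labels. In Section 5.2, we combine LWE with the Chinese remainder secret sharing of Asmuth and Bloom (1983).

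## 5 THEORETICAL ANALYSIS

Both lower bounds use the same split. The dimension is $d=2k$, where $k$ is large, and an example is $\mathbf x=(\mathbf p,\mathbf v)\in\mathbb R^k\times\mathbb R^k$. The normal of the hyperplane also has two parts. The first, $\mathbf u$, determines almost all labels and is known to the reduction. The second is the LWE secret $\mathbf s$. It displaces the gap slightly, which suffices to hide $\mathbf u$ in the unlabeled data.

### 5.1 TWO LOG-CONCAVE CLUSTERS

Fix a constant $K\ge1$ and set
$$
\tau=k^{-2K},\quad T=\frac{\tau}{2k},\quad\alpha=k^{-4K-3},\quad\sigma=2\alpha T,\quad\rho=\sqrt k\,\sigma,\quad h=2\rho.
$$
Then $h/T\le\tau$, $h/T^3=16k^{-1/2}$, and $\rho\ge d^{-6K-4}$. Draw $\mathbf u$ uniformly from the unit sphere of $\mathbb R^k$ and $\mathbf s$ uniformly from $\{-1,1\}^k$, and let
$$
\mathbf w=\big(\sqrt{1-\tau^2}\,\mathbf u,\ \tau\mathbf s/\sqrt k\big).
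$$

We remove periodic slabs from a Gaussian and then average over the period. The central slab stays empty, and the others blur into a nearly flat function. Formally, let $q$ be a random period with density $\omega(t)=\omega_0(t/T)/T$, where $\omega_0(t)=140(t-1)^3(2-t)^3$ on $[1,2]$ and is zero elsewhere. With $Z\sim\mathcal N(0,1)$, define
$$
H(z)=\Pr(|z+\sigma Z|\le h),\qquad B(z)=\sum_{j\ne0}\mathbb E_q\,H(z-jq),\qquad G(z)=\Phi\Big(\frac{|z|-h}{\sigma}\Big)\mathbb 1\{|z|\ge\rho\}.
$$
The distribution $P$ has density proportional to
$$
e^{-\|\mathbf x\|^2/2}\,G(z)\,(1-B(z)),\qquad z=\langle\mathbf w,\mathbf x\rangle,\tag{3}
$$
and the label is $\operatorname{sgn}z$.

**Lemma 1.** *The distribution (3) is $\rho$-separated, both classes are $\frac12$-strongly log-concave, and its total variation distance from $\mathcal N(0,I_d)$ is $O(\tau)$.*

**Proof:** We have $B=H*\Omega$, where $\Omega(t)=\sum_{j\ne0}|j|^{-1}\omega(t/j)$. Only indices with the sign of $t$ and with $|t|/(2T)\le|j|\le|t|/T$ contribute, and their values $1/|j|$ sum to at most 2. Hence $\Omega=O(1/T)$. Since $\omega_0$ is twice continuously differentiable,
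$$
|\Omega''|\le\sum_{j\ne0}|j|^{-3}\|\omega''\|_\infty=O(T^{-3}).
$$
Because $\int H=2h$, we obtain $0\le B=O(h/T)$ and $|B''|=O(h/T^3)$. For large $k$, this gives $B\le1/2$ and $|B''|\le1/4$. Therefore,
$$
(-\ln(1-B))''=\frac{B''}{1-B}+\frac{(B')^2}{(1-B)^2}\ge-\frac12.
$$
The function $G$ is log-concave on each of the half-lines $z\ge\rho$ and $z\le-\rho$. Together with the Gaussian factor, this proves strong log-concavity.

Both $G$ and $B$ are even, so the classes are equally likely, and $G$ vanishes for $|z|<\rho$. Finally, $0\le G(1-B)\le1$ and $\mathbb E[1-G(Z)(1-B(Z))]=O(h+h/T)=O(\tau)$. This bounds the total variation distance. ∎

**Lemma 2.** *There is a polynomial-time procedure that receives $\mathbf u$ and a sequence of pairs $(\mathbf a,b)$ and outputs independent points. Up to an error $e^{-\Omega(k)}$ per point in total variation, the points have distribution (3) when the pairs are LWE samples with secret $\mathbf s$ and noise $\alpha$. They have distribution $\mathcal N(0,I_d)$ when the pairs are uniform.*

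**Proof:** Each trial uses one pair. Draw a period $q$ and put $\lambda=\tau/(q\sqrt k)$, so that $\lambda\ge\sqrt k$. Draw $\mathbf p\sim\mathcal N(0,I_k)$. Draw $\mathbf v\sim\mathcal N(0,I_k)$ conditioned on $\lambda\mathbf v\equiv\mathbf a\pmod 1$. This requires only one-dimensional discrete Gaussians of polynomial width. Draw $e'\sim\mathcal N(0,\sigma^2-q^2\alpha^2)$, which is possible because $q\le2T$. Compute
$$
\psi=qb+\sqrt{1-\tau^2}\,\langle\mathbf u,\mathbf p\rangle+e',
$$
and accept $\mathbf x=(\mathbf p,\mathbf v)$ if $\operatorname{dist}(\psi,q\mathbb Z)>h$.

The Fourier coefficients of $\mathcal N(0,\lambda^2)$ modulo 1 are $e^{-2\pi^2\lambda^2j^2}$. So the uniform law of $\mathbf a$ is within $e^{-\Omega(k)}$ of the law of $\lambda\mathcal N(0,I_k)$ modulo 1. Up to this error, $\mathbf x$ is standard Gaussian and independent of $q$ before the acceptance test.

If $b$ is uniform, the trial is accepted with probability $1-2h/q$ whatever $\mathbf x$ is. The output is then Gaussian.

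Now let $(\mathbf a,b)$ be an LWE sample. Since $\mathbf s$ is an integer vector,
$$
qb\equiv q\lambda\langle\mathbf s,\mathbf v\rangle+qe=\tau\langle\mathbf s,\mathbf v\rangle/\sqrt k+qe\pmod q.
$$
Thus $\psi\equiv z+\sigma Z\pmod q$, with $Z$ independent of $(\mathbf x,q)$. The intervals $[jq-h,jq+h]$ are disjoint. So the probability of accepting $\mathbf x$ is $1-H(z)-B(z)$. Its difference from $G(1-B)$ is
$$
(1-H-G)-B(1-G).
$$
The first term is at most $2\Phi(-\sqrt k)$ in absolute value. If $|z|\le T/2$, then $B(z)\le\Pr(\sigma|Z|\ge T/2-h)$. If $|z|\ge T/2$, the same probability bounds $1-G(z)$. It is $e^{-\Omega(k)}$, so the output is within $e^{-\Omega(k)}$ of (3).

In both cases a trial is accepted with probability at least $1/2$. Hence $k$ trials per point suffice, except with probability $2^{-k}$. ∎

We also need a lower bound for supervised learning. It is a Bayesian form of a result of Long (1995), and we include the short proof.

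**Lemma 3.** *Let $\mathbf u$ be uniform on the unit sphere, and label points $\mathbf p\sim\mathcal N(0,I_k)$ by $\operatorname{sgn}\langle\mathbf u,\mathbf p\rangle$. Every rule that uses $n_l\ge1$ labeled examples and independent randomness has expected risk at least $1/2-O(\sqrt{n_l/k})$, and also $\Omega(\min\{1,k/n_l\})$.*

**Proof:** Fix the training points and the randomness. The predictor is then determined by the labels. The risk of a fixed predictor has mean $1/2$ over $\mathbf u$, and it is $1/\pi$-Lipschitz in the angular metric. By concentration on the sphere, it is sub-Gaussian with variance factor $O(1/k)$. There are at most $2^{n_l}$ predictors, which gives the first bound.

For the second bound, we may add examples so that $n_l\ge k$. At most $2(en_l/(k-1))^{k-1}$ label vectors can occur (Cover, 1965). The vectors $\mathbf u$ for which a fixed predictor has risk at most $\eta\le1/4$ lie in a cap of angular radius $2\pi\eta$. This cap has measure at most $\frac12(2\pi\eta)^{k-1}$. For $\eta=(k-1)/(4\pi en_l)$, the union bound shows that the risk exceeds $\eta$ with probability at least $1/2$. ∎

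The three lemmas yield our first result.

**Theorem 1.** *Suppose that Assumption 1 holds. For every constant $K\ge1$ and all large even $d$, the random distribution (3) has two $\frac12$-strongly log-concave classes and is $\rho$-separated with $\rho\ge d^{-6K-4}$. Moreover:*

1. *Any polynomial number of unlabeled examples is computationally indistinguishable from a sample of $\mathcal N(0,I_d)$.*
2. *Every polynomial-time learner with $1\le n_l\le d^K$ labels and any polynomial number of unlabeled examples has expected risk $\Omega(\min\{1,d/n_l\})$. If $n_l=o(d)$, its expected risk is at least $1/2-o(1)$.*

**Proof:** Lemma 1 gives the geometric claims, and Lemma 2 gives the first numbered claim.

For the second, we turn a learner into a distinguisher. Draw $\mathbf u$ and generate the unlabeled examples by Lemma 2. Draw the labeled examples and the test point from $\mathcal N(0,I_d)$, and label them by $\operatorname{sgn}\langle\mathbf u,\mathbf p\rangle$. Run the learner and report whether it errs on the test point.

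Suppose that the input consists of LWE samples. The angle between $\mathbf w$ and $(\mathbf u,\mathbf 0)$ is $O(\tau)$. Combined with Lemma 1, this shows that each simulated labeled example is within $O(\tau)$ of a true one in total variation, given $\mathbf u$ and $\mathbf s$. So the probability of an error differs from the expected risk by $O((n_l+1)\tau)=O(d^{-K})$, plus a negligible term.

Suppose that the input is uniform. Up to a negligible error, the unlabeled examples are then independent of $\mathbf u$, as are all coordinates $\mathbf v$. The probability of an error therefore obeys Lemma 3.

By Assumption 1, the two probabilities differ negligibly. The claim follows because $d^{-K}=o(\min\{1,d/n_l\})$. ∎

The supervised hard-margin SVM has expected risk $O(d/n_l)$ (Vapnik & Chervonenkis, 1974). It is therefore optimal on (3) up to a constant factor, among all efficient semi-supervised learners. In contrast, (3) is $\sqrt\pi$-cohesive, so Proposition 1 learns it from one label and $\mathrm{poly}(d)$ unlabeled examples.

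### 5.2 THE CONNECTIVITY THRESHOLD

The clusters in (3) are too large to be covered by polynomially many examples. We now construct clusters that can be covered, and that remain hard until almost that many examples are available.

The construction has $k$ hubs joined by many parallel bridges. A bridge has a gap exactly when its two hubs have different labels. Each bridge consists of several lanes, and every lane has periodic holes. A gap is a place where all lanes have a hole. Any constant number of lanes look random, so a sparse sample does not reveal which bridges have gaps.

Fix a constant integer $J\ge1$ and set
$$
Q=(2k^2)^J,\qquad V=k^2Q^2,\qquad A=k^2V,\qquad C=11k(2J+3).
$$
Choose distinct primes $q_1,\dots,q_C\in[k^2,2k^2]$, which exist for large $k$. Draw $\mathbf s$ and $\mathbf u$ uniformly from $\{-1,1\}^k$. We condition on each sign occurring at least $k/3$ times in $\mathbf u$, which excludes an event of negligible probability. The label of $\mathbf x=(\mathbf p,\mathbf v)$ is the sign of
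$$
f(\mathbf x)=\langle\mathbf u,\mathbf p\rangle+\langle\mathbf s,\mathbf v\rangle.
$$

**Bridges.** Hub $i$ is the point $(A\mathbf 1_i,\mathbf 0)$, where $\mathbf 1_i$ is the $i$-th unit vector. Each pair $i<j$ is joined by $M_0$ bridges, so there are $M=M_0\binom k2$ bridges in total. Bridge $\beta$ has its own vector $\mathbf v_\beta$ with independent $\mathrm{Binomial}(kQ^2,1/2)$ coordinates. Note that $\|\mathbf v_\beta\|_1\le V$.

The bridge is the piecewise affine curve $\mathbf x_\beta:[-3A,3A]\to\mathbb R^d$ that visits
$$
(A\mathbf 1_i,\mathbf 0),\quad(A\mathbf 1_i,\mathbf v_\beta),\quad(A\mathbf 1_j,\mathbf v_\beta),\quad(A\mathbf 1_j,\mathbf 0)
$$
at times $-3A,-A,A,3A$. This curve is 1-Lipschitz. We call the bridge *cut* if $u_i\ne u_j$, and define its *center* as
$$
t_\beta=-u_j\langle\mathbf s,\mathbf v_\beta\rangle+5A\cdot\mathbb 1\{u_i=u_j\}.
$$

**Lanes.** For each bridge $\beta$ and each lane $c\in\{1,\dots,C\}$, draw independently
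$$
\xi_{\beta,c}=\langle\mathbf s,\mathbf U\rangle+q_ce,\qquad\mathbf U\text{ uniform in }[0,1)^k,\quad e\sim\mathcal N(0,k^{-4}).
$$
We condition on $|\xi_{\beta,c}|\le2k$, which again excludes a negligible event. The *offset* of the lane is $\theta_{\beta,c}=t_\beta-u_j\xi_{\beta,c}$. The lane is *closed* at time $t$ if
$$
\operatorname{dist}(t-\theta_{\beta,c},\,q_c\mathbb Z)\le3k.
$$

**Sampling.** A *trial* draws $\beta$, $t\in[-3A,3A]$ and $c$ uniformly. It is accepted if lane $c$ of $\beta$ is open at time $t$, and then it returns $\mathbf x_\beta(t)$. Let $P$ be the law of an accepted trial. For any offsets, a lane is closed for at most a fraction $7/k$ of the times. So a trial is accepted with probability at least $1-7/k$.

**Lemma 4.** *If a bridge is not cut, some lane is open at every time. If it is cut, the times at which all lanes are closed form an interval that contains $[t_\beta-k,t_\beta+k]$ and is contained in $[t_\beta-5k,t_\beta+5k]$.*

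**Proof:** Let all lanes be closed at time $t$, and let $\Delta$ be an integer nearest to $t-t_\beta$. For each lane, $\Delta\equiv r_c\pmod{q_c}$ for an integer $r_c$ with $|r_c|\le5k$. There are at most $11k$ such integers. Hence $2J+3$ lanes share one value $r$.

The product of their primes divides $\Delta-r$. This product is at least $k^{4J+6}$, which exceeds $10A=10\cdot4^Jk^{4J+4}$ for large $k$. On the other hand, $|\Delta-r|\le8A+V+5k+1\le10A$. Thus $\Delta=r$ and $|t-t_\beta|\le5k+1$.

On a bridge that is not cut, $|t-t_\beta|\ge2A-V$, so this is impossible. On a cut bridge, the bound on $|t-t_\beta|$ and $q_c\ge k^2$ force $t$ to lie in $[\theta_{\beta,c}-3k,\theta_{\beta,c}+3k]$ for every $c$. The closed times are therefore the intersection of these intervals. The claim follows from $|\theta_{\beta,c}-t_\beta|\le2k$. ∎

**Lemma 5.** *The distribution $P$ is supported in the ball of radius $2A$. It is $\rho$-separated with $\rho=k/\sqrt d$, it is $6AMC$-covered, and it is $\Lambda$-cohesive with $\Lambda=6AC(k^2+16)$.*

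**Proof:** The bound on the radius is immediate. On a bridge that is not cut, $f$ has sign $u_i=u_j$ and $|f|\ge A-V\ge k$. On the two outer segments of a cut bridge, $f$ has the sign of the adjacent hub and again $|f|\ge k$. On its middle segment,
$$
f(\mathbf x_\beta(t))=u_j(t-t_\beta).
$$
By Lemma 4, $|f|\ge k$ on the support. Since $\|(\mathbf u,\mathbf s)\|=\sqrt d$, the margin is at least $\rho$.

By the same lemma, the support of a class consists of all bridges between its hubs, together with one arc of each cut bridge. Each arc is attached to a hub of that class. So the support of each class is connected. Each class has probability at least $1/3-o(1)\ge1/4$.

In the coordinates $(\beta,t)$, the density of $P$ is at least $1/(6AMC)$ wherever some lane is open. Every bridge has probability at most $2/M$. Since $\rho/4\ge1$, a ball of radius $\rho/4$ around a support point contains the image of a time interval of unit length in the support. This proves the covering claim.

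To prove (1), fix a class $y$. Let $\Gamma_\beta$ be the integral of $|\nabla F|(\mathbf x_\beta(t))$ over the times at which $\beta$ is in the support of that class. Put $\Gamma=\sum_\beta\Gamma_\beta$.

A point on $\beta$ can be moved to a hub of its class while changing $F$ by at most $\Gamma_\beta$. Under $P_y$, each bridge has probability at most $8/M$. So the expected change is at most $8\Gamma/M$.

Two hubs of the class are joined by $M_0$ complete bridges. Averaging over them shows that $F$ differs between the two hubs by at most $\Gamma/M_0\le k^2\Gamma/M$. The left side of (1) is thus at most $(k^2+16)\Gamma/M$. Finally, $\mathbb E_{P_y}|\nabla F|\ge\Gamma/(6AMC)$. ∎

The values of $\rho$, $A$ and $\Lambda$ do not depend on the number of bridges. Adding bridges makes the clusters harder to cover, but does not weaken their Cheeger inequality. Next we show that a few lanes reveal nothing to an efficient observer.

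**Lemma 6.** *There is a polynomial-time procedure that receives $u_i$, $u_j$, a set $S$ of at most $J$ lanes, and one pair $(\mathbf a_c,b_c)$ for each $c\in S$. It outputs $\mathbf v_\beta$ and the offsets $\theta_{\beta,c}\bmod q_c$ for $c\in S$. Up to a negligible error:*

1. *If the pairs are LWE samples with secret $\mathbf s$ and $\alpha=k^{-2}$, the output has the law defined above.*
2. *If the pairs are uniform, $\mathbf v_\beta$ has its binomial law, and the offsets are uniform and independent of each other, of $\mathbf v_\beta$, and of $\mathbf u$.*

**Proof:** Write $q_c\mathbf a_c=\mathbf r_c+\mathbf U_c$, where $\mathbf r_c$ is the integer part. Then $\mathbf r_c$ is uniform in $\mathbb Z_{q_c}^k$, and $\mathbf U_c$ is independent of it and uniform in $[0,1)^k$.

Draw $\mathbf v_\beta$ from its binomial law conditioned on $\mathbf v_\beta\equiv\mathbf r_c\pmod{q_c}$ for all $c\in S$. This can be done coordinate by coordinate, as each coordinate has polynomially many values. Output
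$$
\theta_{\beta,c}=-u_jq_cb_c+5A\cdot\mathbb 1\{u_i=u_j\}\bmod q_c.
$$

By the Chinese remainder theorem, the conditions prescribe a uniform residue modulo $Q'=\prod_{c\in S}q_c\le Q$. Every nontrivial Fourier coefficient of a binomial coordinate modulo $Q'$ has absolute value at most $\cos(\pi/Q')^{kQ^2}\le e^{-k}$. So the true residue is uniform up to a negligible error. Up to this error, $\mathbf v_\beta$ has its unconditioned law and is independent of the vectors $\mathbf U_c$ and the LWE noise.

For LWE samples,
$$
q_cb_c\equiv\langle\mathbf s,\mathbf v_\beta\rangle+\langle\mathbf s,\mathbf U_c\rangle+q_ce_c\pmod{q_c},
$$
which gives the first claim. If the values $b_c$ are uniform and independent, so are the offsets. ∎

We can now match Proposition 2.

**Theorem 2.** *Suppose that Assumption 1 holds. For every $\varepsilon\in(0,1)$, there are constants $K_0$ and $K_1$ with the following property. Let $K\ge K_1$ be a constant, let $d$ be large and even, and put $N=d^K$. There is a random distribution $P$ on $\mathbb R^d$ that is $\rho$-separated, $N$-covered, $d^{K_0}\rho$-cohesive, and supported in the ball of radius $d^{K_0}\rho$. On this distribution, every polynomial-time learner with $n_u\le N^{1-\varepsilon}$ has expected risk at least*
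$$
\frac12-\frac{n_l}{d}-o(1).
$$

**Proof:** Take $J=\lceil4/\varepsilon\rceil$ and $M_0=\lfloor N/(6AC\binom k2)\rfloor$. The quantities $A$, $C$ and $\Lambda$ are polynomial in $k$, with degrees that depend only on $J$. So Lemma 5 gives the geometric claims for a suitable $K_0$.

We may assume that $n_l\le d$. Let $n'=2(n_l+n_u+1)+k$. For large $K_1$, we have $M\ge N/(12AC)$ and $n'\le M^{1-\varepsilon/2}$. Except with negligible probability, $n'$ trials produce all training examples and the test point. The probability that some bridge is drawn in more than $J$ of these trials is at most
$$
(n')^{J+1}/M^J\le1/M.
$$

The distinguisher draws $\mathbf u$ and all $n'$ triples $(\beta,t,c)$. It stops if some bridge occurs more than $J$ times. Otherwise, it applies Lemma 6 to each bridge that occurs, using fresh input pairs and the set of lanes drawn on that bridge. This determines which trials are accepted and which points they return.

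We say that a point $\mathbf x_\beta(t)$ *belongs* to hub $i$ if $t<0$, and to hub $j$ otherwise. The distinguisher gives each labeled example, and the test point, the entry of $\mathbf u$ at the hub to which it belongs. It runs the learner and reports whether the learner errs.

Suppose that the input consists of LWE samples. By Lemma 6, the points are i.i.d. from $P$, up to an error $o(1)$. An assigned label can differ from $\operatorname{sgn}f$ only if $|t|\le V$. This has probability at most $V/A=k^{-2}$ per example. As $n_l\le2k$, the probability of an error is within $o(1)$ of the expected risk.

Suppose that the input is uniform. Up to an error $o(1)$, the points are then i.i.d. from the version of $P$ with independent uniform offsets, and $\mathbf u$ is uniform in $\{-1,1\}^k$. This version of $P$ is independent of $\mathbf u$. The labels reveal at most $n_l$ entries of $\mathbf u$, and the remaining entries are independent fair signs.

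A trial belongs to a given hub with probability $1/k$, and trials are accepted with probability at least $1-7/k$. So, for any offsets, the test point belongs to a given hub with probability at most $1/(k-7)$. The learner therefore errs with probability at least
$$
\frac12\Big(1-\frac{n_l}{k-7}\Big)-o(1)=\frac12-\frac{n_l}{d}-o(1).
$$

The distinguisher runs in polynomial time because $K$ is constant. By Assumption 1, the two error probabilities differ negligibly. ∎

On these distributions, Proposition 1 achieves any small constant risk from one label and $\tilde O(d^{K_0+1})$ unlabeled examples, however large $K$ is. The sample thus identifies the hyperplane long before an efficient learner can use it. With $o(d)$ labels, efficient learners stay at chance up to $N^{1-\varepsilon}$ unlabeled examples. At $N\ln(N/\delta)$ examples, the convex problem (2) makes no errors with probability at least $1-\delta$.

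## 6 CONCLUSIONS

Max-margin graph cuts replace the non-convex search of S3VMs with label propagation, and they pay for it with enough unlabeled data to connect the graph. Under LWE, we showed that every efficient learner with $o(d)$ labels must pay nearly the same price in the worst case. We also showed that two separated, strongly log-concave clusters can give an efficient learner no advantage over the supervised rate.

Our results have limits. The hard distributions are specially constructed, and their margins are inverse polynomial, so they do not exclude efficient algorithms for constant margins. Proposition 2 uses a radius graph and assumes that $\rho$ is known. Finally, the bounds in Theorem 2 and Proposition 2 differ by a factor $N^\varepsilon\log N$, and $N$ must be a large power of $d$. We do not know whether this factor can be reduced to a logarithm.
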